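# Sampled Paths and Hidden Intervention Harm in Concept-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based models let a person correct intermediate concepts, and further corrections should not raise the loss. Recent work trains and evaluates such models along uniformly random orders of correction. It leaves open what these paths imply for other intervention policies, and whether paths can be sampled more effectively. We study both questions for *Γ-covered* policies, whose start and end states are at most Γ times as likely as on a random path stopped at a random depth. Let $D$ be the largest rise in loss between two states of a random path, and let $G\ge0$ be the gain from correcting every concept. We prove that, for every model and any number of concepts, the loss is within mean-square distance $25\,\mathbb E[D(D+G)]$ of an exactly monotone function, measured at a random state of the path. Hence, if a fraction $\delta$ of paths ever turn a right prediction into a wrong one, no Γ-covered policy does so with probability above $100\Gamma\delta$. For $\Gamma\ge2$, linear heads show that neither a better analysis nor another sampler fixed in advance can improve this by more than a constant factor. Endpoint gain can nevertheless hide harm: with $k$ concepts, $D$ can be $O(\log k/k)$ in root mean square while a 2-covered policy raises the expected loss by $1/(4\sqrt k)$.

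## 1 Introduction

A concept-based model (CM) predicts through named intermediate concepts, which a person can inspect and overwrite (Koh et al., 2020). This helps oversight only if supplying true concept values does not damage the prediction. Verghese et al. (2026) showed that damage is common when only some concepts are corrected. They proposed *monotonicity* as the goal: enlarging the set of corrected concepts should never increase the risk.

A model with $k$ concepts has $2^k$ intervention states, so monotonicity can rarely be checked exhaustively. Verghese et al. train with a penalty $\mathcal L_{\rm mono}$ on sampled correction steps, and evaluate their 50-concept models on 512 random orders. Among their limitations, they note that real overseers follow policies, and they ask whether paths could be sampled to cover the lattice of states more efficiently.

It is not clear that random paths say anything about other policies. They cannot vouch for states that they almost never visit. They also almost never join most nested pairs of states that one might care about, even when both states are typical. An overseer can therefore begin and end in ordinary states while making a transition that no feasible sample contains.

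We determine how much harm can be hidden in this way. Our contributions are: (1) a lower bound on the harm seen along random paths in terms of the distance to monotonicity, for every loss and architecture and with no dependence on $k$; (2) guarantees for all policies with covered start and end states, which extend to a family of prioritised orders; (3) linear heads showing that the guarantee for the 0–1 loss is optimal up to a constant when $\Gamma\geq 2$, over all samplers fixed in advance; and (4) a linear head showing that, for general losses, hidden harm can be nearly the square root of observed harm.

## 2 Related Work

**Intervention Harm.** Espinosa Zarlenga (2026) proposed training the fully corrected state, and Verghese et al. (2026) showed that this leaves partial corrections unprotected. Lai et al. (2026) found experimentally that path metrics can improve because a model responds less or starts from a worse prediction. Chauhan et al. (2023) and Shin et al. (2023) study policies for choosing concepts. We know of no earlier bound that transfers harm on random paths to policies using only coverage of states.

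**Monotonicity Testing.** Relating local violations to the distance from monotonicity goes back to Goldreich et al. (2000). Testers based on random paths were developed by Chakrabarty and Seshadhri (2013) and Khot et al. (2018). Under the uniform measure on sets, their dependence on $k$ is unavoidable: a function can be far from monotone while only $O(k^{-1/2})$ of all paths contain a violation (Fischer et al., 2002). Our first example adapts that construction. Intervention paths lead to a different, non-product measure, which gives every depth equal weight.

The closest dimension-free result that we know is the removal lemma of Friedgut and Regev (2018), used for almost monotone functions by Lifshitz (2020). It concerns pairs of states at two fixed depths, and its bound is of tower type. We use whole paths and obtain a linear bound across all depths.

**Directed Poincaré Inequalities.** Ferreira Pinto Jr. (2024) and Fei and Ferreira Pinto Jr. (2025) bound the squared distance to monotonicity by a one-sided gradient energy, on the solid and Boolean cubes respectively. Our variational problem is a stationary analogue of their directed heat equation. Passing between ordered spaces through a monotone map follows Braverman et al. (2022). The new ingredients are a martingale estimate in terms of the largest rise along a path, and a flow whose deviation from the random path has dimension-free energy.

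## 3 Understanding Hidden Intervention Harm

### 3.1 Problem Setup

Consider a CM with concepts $[k]=\{1,\dots,k\}$. An example is a Hybrid Concept Bottleneck Model (Hybrid CBM), whose head receives predicted concepts $\widehat{\mathbf c}$ and a residual $\mathbf z$ (Mahinpei et al., 2021). For a sample $(\mathbf x,\mathbf c,y)$, let $\ell(S)\in\mathbb R$ be the task loss after the concepts in $S\subseteq[k]$ are set to their true values.

Our main theorem holds for every set function $\ell$, so it applies both to a single sample and to the population risk. We call a set function $g$ *monotone* if $g(T)\le g(S)$ whenever $S\subseteq T$, and write $[a]_+=\max(a,0)$.

**Random Paths.** A random path $\varnothing=S_0\subset S_1\subset\dots\subset S_k=[k]$ corrects the concepts in a uniformly random order. Its state at a uniformly random depth has distribution

$$\nu(S)=\frac1{(k+1)\binom{k}{|S|}}.$$

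We write $\langle f,g\rangle_\nu=\sum_S\nu(S)f(S)g(S)$, with norm $\|\cdot\|_\nu$. With the sampler used by Verghese et al.,

$$\mathcal L_{\rm mono}=\frac1k\,\mathbb E\sum_{t=0}^{k-1}[\ell(S_{t+1})-\ell(S_t)]_+,$$

where the expectation is over the sample and the path.

### 3.2 Path Harm and Covered Policies

**Definition 1 (Path harm).** The *path harm* and the *endpoint gain* are

$$D=\max_{0\le s\le t\le k}\big(\ell(S_t)-\ell(S_s)\big),\qquad G=[\ell(\varnothing)-\ell([k])]_+.$$

The *prevalence* is $\delta=\Pr(D>0)$.

Verghese et al. report rises measured from $\varnothing$. We measure them from any earlier state, which needs the same model evaluations. The change is necessary for certifying monotonicity, since raising $\ell(\varnothing)$ alone can remove every rise from $\varnothing$.

**Definition 2 (Covered policy).** A *policy* is a random pair $S\subseteq T$, describing an overseer who moves from state $S$ to state $T$. It is *Γ-covered* if, for every $A\subseteq[k]$,

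$$\Pr(S=A)\le\Gamma\nu(A)\qquad\text{and}\qquad\Pr(T=A)\le\Gamma\nu(A).$$

The policy may depend on the model and on the sample, including its label. Coverage is then required conditionally on the sample. The joint law of $(S,T)$ is otherwise unrestricted, as are the intermediate states.

### 3.3 Path Harm Bounds the Distance to Monotonicity

**Theorem 1 (A dimension-free lower bound on path harm).** *For every $k\ge1$ and every $\ell:2^{[k]}\to\mathbb R$,*

$$\mathbb E\big[D(D+G)\big]\ \ge\ \frac1{25}\,\min_{g\text{ monotone}}\|\ell-g\|_\nu^2 .$$

The proof is in Appendix A. The function $g$ is monotone on the entire lattice, including across transitions that random paths essentially never make. This gives the following guarantees, in which expectations also range over the sample.

**Corollary 1 (Harm under covered policies).** *Every CM and every Γ-covered policy satisfy the following.*

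1. *For any loss, $\ \mathbb E\big[[\ell(T)-\ell(S)]_+^2\big]\le50\,\Gamma\,\mathbb E[D(D+G)]$.*
2. *For the 0–1 loss, the prediction is right at $S$ and wrong at $T$ with probability at most $100\,\Gamma\delta$.*
3. *For any loss, $\ \mathbb E[\ell(T)-\ell(S)]_+\le100\,\Gamma k\,\mathcal L_{\rm mono}$.*

*Moreover, every $\ell:2^{[k]}\to\{0,1\}$ with prevalence $\delta$ agrees with a monotone Boolean function outside a set of $\nu$-measure at most $100\delta$.*

**Prioritised Orders.** An overseer who favours certain concepts may be poorly covered by $\nu$. Because Theorem 1 does not depend on $k$, it extends to paths that imitate such preferences.

**Corollary 2 (Prioritised paths).** *Give each concept an independent time $U_i\sim\mathrm{Beta}(a_i,b_i)$, where $a_i,b_i$ are positive integers. Let the path correct concepts in order of time, and let $\nu$ be the law of $\{i:U_i<U_0\}$ for an independent uniform $U_0\in[0,1]$. Theorem 1 and parts 1 and 2 of Corollary 1 hold for this path and this $\nu$, with the same constants.*

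Large parameters concentrate the order on any desired ranking. Appendix B proves both corollaries.

## 4 The Limits of Path Sampling

We now ask how far these guarantees can be strengthened, either by analysis or by changing the sampler. Coverage in this section refers to the original $\nu$.

**Theorem 2 (Harm hidden by linear heads).** *For every $k=3n$, there are Hybrid CBMs with linear heads, each having the same loss function on all samples, with the following properties.*

1. *Under the 0–1 loss, for each $\delta\in\{1/k,\dots,n/k\}$, one model has $\mathbb E[D^2]=k\mathcal L_{\rm mono}=\delta$. For every $\Gamma\ge1$, some Γ-covered policy turns its prediction from right to wrong with probability $\min\{1,(\Gamma-1)\delta/3\}$.*
2. *Under the absolute loss, one model has losses in $[0,1]$, $G=1/3$ and $\mathbb E[D^2]\le(5\log_2k/k)^2$. Some 2-covered policy has $\mathbb E[\ell(T)-\ell(S)]\ge1/(4\sqrt k)$.*
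3. *Under the 0–1 loss, one model has $\mathbb E[D^2]=1/\binom kn$. Some deterministic policy always turns its prediction from right to wrong.*

*Given any other distribution on orders, fixed before the model, each example can be relabelled so that $\mathbb E[D^2]$ is no larger under that distribution.*

The proof is in Appendix C. For the 0–1 loss, $\mathbb E[D^2]$ is the prevalence.

**Uniform Sampling Is Optimal up to a Constant.** Suppose that a Γ-covered policy spoils a right prediction with probability at least $\alpha$. By Corollary 1, $\lceil300\Gamma/\alpha\rceil$ independent draws of a sample and a path expose a harmful step with probability at least $1-e^{-3}>0.95$.

Conversely, take part 1 with $\alpha=(\Gamma-1)\delta/3\le1$, and any list of $r$ orders drawn without reference to the model. Apply the last claim of Theorem 2 to a random member of the list. For some relabelling, the list exposes a harmful step with probability at most $r\delta=3r\alpha/(\Gamma-1)$. Thus, for $\Gamma\ge2$, the worst-case number of paths needed is $\Theta(\Gamma/\alpha)$.

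**Endpoint Gain Hides Harm.** When $G=0$, Corollary 1 bounds the root-mean-square harm of a covered policy by a constant multiple of $\sqrt{\Gamma\,\mathbb E[D^2]}$. Part 2 shows that this fails when $G>0$, so the term containing $G$ cannot be removed. There, random paths interleave harmful corrections with more numerous helpful ones, whereas the policy makes about $\sqrt k$ harmful corrections in a row. Corollary 1 bounds its mean harm by $O(\sqrt{\log k/k})$, which the example matches up to a factor of order $\sqrt{\log k}$.

**Coverage Is Necessary.** Part 3 shows that exponentially small prevalence gives no guarantee for unrestricted policies.

## 5 Discussion and Conclusion

**Consequences for Evaluation.** Random paths can support a claim about other policies if the evaluation records the largest rise from any earlier state. This quantity should be read together with the endpoint gain. A small rise on sampled paths is weaker evidence for a model that benefits greatly from full correction.

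**Limitations and Future Work.** First, the constants are not optimised. With only 512 draws, the confidence bound from part 2 of Corollary 1 is vacuous at $\Gamma=2$. Second, for mean harm under general losses, a factor of order $\sqrt{\log k}$ separates the bound from our example. Third, the sampling lower bound does not cover auditors who adapt their paths to the model. Finally, monotonicity alone does not show that corrections help (Lai et al., 2026).

**Conclusion.** A loss that rarely rises along random paths is close to one that never rises, however many concepts there are. For the 0–1 loss and covered policies, this limits hidden harm to a constant multiple of $\Gamma\delta$. For $\Gamma\ge2$, no sampler fixed in advance improves that order.

## A Proof of Theorem 1

Write $\Psi=\mathbb E[D(D+G)]$. An *edge* is a pair $(S,i)$ with $i\notin S$, and we abbreviate $S\cup\{i\}$ to $S+i$. A random path uses this edge with probability

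$$w(S,i)=\frac{|S|!\,(k-|S|-1)!}{k!}=\int_0^1p^{|S|}(1-p)^{k-|S|-1}\,dp. \tag{1}$$

For a function $\theta$ on edges, put $\|\theta\|_w^2=\sum_{(S,i)}w(S,i)\theta(S,i)^2$. Call $\theta$ a *balanced majorant* of a set function $f$ if

$$f(S+i)-f(S)\le\theta(S,i)\ \text{ on every edge},\qquad\sum_{i\notin S}\theta(S,i)=0\ \text{ for every }S.$$

**Lemma 1.** *There is a set function $f$ with a balanced majorant $\theta$ such that $\|f-\ell\|_\nu^2\le\Psi$ and $\|\theta\|_w^2\le8\Psi$.*

**Lemma 2.** *Let $\theta$ be a balanced majorant of $f$. If $\langle h,g\rangle_\nu\le0$ for every monotone $g$, then $\langle h,f\rangle_\nu\le\sqrt2\,\|h\|_\nu\|\theta\|_w$.*

*Proof of Theorem 1.* Let $\ell^*$ be the projection of $\ell$ onto the closed convex cone of monotone functions, and let $h=\ell-\ell^*$. Then $\langle h,\ell^*\rangle_\nu=0$, and $\langle h,g\rangle_\nu\le0$ for every monotone $g$. The two lemmas give

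$$\|h\|_\nu^2=\langle h,\ell-f\rangle_\nu+\langle h,f\rangle_\nu\le\big(\sqrt\Psi+\sqrt2\sqrt{8\Psi}\big)\|h\|_\nu=5\sqrt\Psi\,\|h\|_\nu.\qquad\square$$

### A.1 Proof of Lemma 1

Let $\mathcal F_t$ be generated by $S_0,\dots,S_t$. Define

$$M_t=\max_{r\ge t}\ell(S_r),\qquad Y_t=M_t-\ell(S_t)\in[0,D].$$

The path is a Markov chain. Hence the formulas

$$f(S_t)=\mathbb E[M_t\mid\mathcal F_t],\qquad\theta_t=\mathbb E[M_t\mid\mathcal F_{t+1}]-\mathbb E[M_t\mid\mathcal F_t]$$

define a set function $f$ and a function $\theta$ of the edge from $S_t$ to $S_{t+1}$. Since $f(S_t)-\ell(S_t)=\mathbb E[Y_t\mid\mathcal F_t]$, Jensen's inequality gives $\|f-\ell\|_\nu^2\le\mathbb E[D^2]\le\Psi$.

We have $\mathbb E[\theta_t\mid\mathcal F_t]=0$ and

$$\kappa_t:=\theta_t-\big(f(S_{t+1})-f(S_t)\big)=\mathbb E[M_t-M_{t+1}\mid\mathcal F_{t+1}]\ge0.$$

So $\theta$ is a balanced majorant of $f$. Put $N=\sum_{t<k}\theta_t$ and $m=\mathbb E[Y_0]$. Orthogonality of martingale increments gives $\|\theta\|_w^2=\mathbb E[N^2]$, and telescoping gives

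$$\sum_{t<k}\kappa_t=N+m+\ell(\varnothing)-\ell([k])\le N+m+G. \tag{2}$$

By the law of total variance,

$$\mathbb E[\theta_t^2]=\mathbb E\operatorname{Var}(M_t\mid\mathcal F_t)-\mathbb E\operatorname{Var}(M_t\mid\mathcal F_{t+1}).$$

Summing over $t$, and using that $M_k$ is constant,

$$\mathbb E[N^2]=\operatorname{Var}(M_0)+\sum_{t<k}\mathbb E\big[\operatorname{Var}(M_{t+1}\mid\mathcal F_{t+1})-\operatorname{Var}(M_t\mid\mathcal F_{t+1})\big].$$

Expand $M_t=M_{t+1}+(M_t-M_{t+1})$, and note that $\ell(S_{t+1})$ is $\mathcal F_{t+1}$-measurable. The difference of variances is then at most

$$-2\operatorname{Cov}(Y_{t+1},\,M_t-M_{t+1}\mid\mathcal F_{t+1})\le2\kappa_t\,\mathbb E[Y_{t+1}\mid\mathcal F_{t+1}]\le2\kappa_t\,\mathbb E[D\mid\mathcal F_{t+1}].$$

The first inequality holds because both arguments of the covariance are nonnegative. Also $\operatorname{Var}(M_0)=\operatorname{Var}(Y_0)\le\mathbb E[D^2]-m^2$. Using (2),

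$$\mathbb E[N^2]\le\mathbb E[D^2]-m^2+2\,\mathbb E[D(N+m+G)].$$

Finally, $2m\,\mathbb E[D]-m^2\le\mathbb E[D^2]$ and $2DN\le2D^2+N^2/2$. Rearranging,

$$\mathbb E[N^2]\le8\,\mathbb E[D^2]+4G\,\mathbb E[D]\le8\Psi.\qquad\square$$

### A.2 Proof of Lemma 2

We represent $h$ as the divergence of an almost nonnegative flow on edges. The part of the flow that treats all available concepts equally cancels against $\theta$. We construct the flow in Gaussian space, where the remaining part can be bounded independently of $k$.

**Notation and Standard Facts.** Let $u=(u_0,\dots,u_k)$ be a standard Gaussian vector. Let $\|\cdot\|$ be the associated $L^2$ norm, and let $|\cdot|$ be the Euclidean or Frobenius norm. Let $\mathbb W$ be the Gaussian Sobolev space of functions whose values and weak gradients lie in $L^2$.

The Gaussian Poincaré inequality states that $\operatorname{Var}\psi\le\|\nabla\psi\|^2$ on $\mathbb W$. Smooth compactly supported functions are dense in $\mathbb W$, and nonnegative elements have nonnegative approximations. For a vector field $V$, put $\nabla^*V=\langle u,V\rangle-\operatorname{div}V$. Two integrations by parts give

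$$\|\nabla^*V\|^2=\|V\|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big) \tag{3}$$

for smooth compactly supported $V$. Thus $\nabla^*$ is continuous on fields with components in $\mathbb W$, and (3) holds for them too.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. The hazard rate $\lambda=\varphi/\bar\Phi$ is increasing. Since $\varphi(a)=\operatorname{Cov}(u_0,\mathbf 1\{u_0>a\})$, Cauchy–Schwarz gives $\varphi^2\le\Phi\bar\Phi$. Therefore

$$\lambda^2+2\le2/\bar\Phi. \tag{4}$$

**Step 1: Lifting the States.** Let $\sigma(u)=\{i\in[k]:u_i<u_0\}$. The rank of $u_0$ is uniform, so $\sigma\sim\nu$. Put $H=h\circ\sigma$. Constants of both signs are monotone, so $\mathbb EH=0$. Let $\Pi$ be the Euclidean projection onto the cone

$$K=\{v\in\mathbb R^{k+1}:v_0\ge v_i\text{ for all }i\in[k]\}.$$

We claim that

$$\zeta\in\mathbb W\text{ and }\Pi\nabla\zeta=0\text{ a.e.}\quad\Longrightarrow\quad\mathbb E[H\zeta]\le0. \tag{5}$$

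The hypothesis says that $\langle\nabla\zeta,v\rangle\le0$ for all $v\in K$. Ornstein–Uhlenbeck smoothing preserves it, so we may assume that $\zeta$ is smooth. The cone contains $\pm(1,\dots,1)$ and $-e_1,\dots,-e_k$. Hence $\zeta$ is a coordinatewise non-increasing function of the differences $\xi_i=u_0-u_i$.

Given $u_0=a$ and $\sigma=S$, the $\xi_i$ are independent $N(a,1)$ variables, conditioned to be positive for $i\in S$ and negative otherwise. Their laws increase stochastically with $S$. They also increase with $a$, by monotone likelihood ratios. The density of $u_0$ given $\sigma=S$ is proportional to $\varphi\,\Phi^{|S|}\bar\Phi^{k-|S|}$, so this law increases stochastically with $S$ as well. Thus $S\mapsto\mathbb E[\zeta\mid\sigma=S]$ is monotone, and (5) follows from the assumption on $h$.

**Step 2: A Field with Divergence $H$.** Fix $\varepsilon>0$. Let $\psi$ minimise

$$\mathbb E\Big[\tfrac12|\Pi\nabla\psi|^2+\tfrac\varepsilon2|\nabla\psi|^2-H\psi\Big]$$

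over mean-zero elements of $\mathbb W$. A minimiser exists because the functional is convex, continuous and, by the Poincaré inequality, coercive. Put

$$J=\Pi\nabla\psi+\varepsilon\nabla\psi.$$

The gradient of $p\mapsto|\Pi p|^2/2$ is $\Pi p$, and $\mathbb EH=0$. So the Euler–Lagrange equation is

$$\mathbb E\langle J,\nabla\zeta\rangle=\mathbb E[H\zeta]\qquad\text{for all }\zeta\in\mathbb W. \tag{6}$$

In particular, $\nabla^*J=H$ in distributions, and $\operatorname{div}J\in L^2_{\rm loc}$.

The map $p\mapsto\Pi p+\varepsilon p$ is Lipschitz and $\varepsilon$-strongly monotone. The difference-quotient argument (Evans, 2010, §8.3.1) therefore gives $\psi\in W^{2,2}_{\rm loc}$. Explicitly, let $\Delta^s$ be a difference quotient and $\chi$ a cutoff. Testing the equation for $\operatorname{div}J$ against $\Delta^{-s}(\chi^2\Delta^s\psi)$ gives $\varepsilon X^2\le C(1+X)$, where $X$ is the Lebesgue $L^2$ norm of $\chi\Delta^s\nabla\psi$ and $C$ is independent of small $s$. It follows that $J\in W^{1,2}_{\rm loc}$.

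**Step 3: Bounding the Field and Its Derivatives.** Put

$$\tau=\operatorname{tr}\big((\nabla J)^2\big),\qquad n_i=e_0-e_i,\qquad j_i=\langle n_i,J\rangle=J_0-J_i.$$

We show that

$$\sum_{i=1}^k(\partial_ij_i)^2\le2\tau\ \text{ a.e.},\qquad\|J\|^2+\mathbb E\tau\le\|h\|_\nu^2. \tag{7}$$

For $I\subseteq[k]$, let $P_I$ be the orthogonal projection onto $\{v:v_i=v_0\text{ for }i\in I\}$. For every $p$, we have $\Pi p=P_Ip$, where $I$ lists the constraints that are tight at $\Pi p$. Two Sobolev fields have equal derivatives almost everywhere on the set where they agree. So at almost every point there is an $I$ such that

$$\nabla J=\big((1+\varepsilon)P+\varepsilon Q\big)B,\qquad P=P_I,\quad Q=\mathrm{Id}-P,\quad B=\nabla^2\psi.$$

Since $B$ is symmetric,

$$\tau=(1+\varepsilon)^2|PBP|^2+2\varepsilon(1+\varepsilon)|QBP|^2+\varepsilon^2|QBQ|^2. \tag{8}$$

If $i\in I$, then $Pn_i=0$. If $i\in[k]\setminus I$, then $Pe_i=e_i$. In both cases $n_i^\top PBe_i=n_i^\top PBPe_i$, so

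$$\partial_ij_i=n_i^\top Ae_i,\qquad A=(1+\varepsilon)PBP+\varepsilon QB.$$

By (8), $|A|^2\le\tau$. Since $|n_i|^2=2$, the first bound in (7) follows.

Equation (8) also gives $\tau\ge\varepsilon^2|B|^2$, and hence $|\nabla J|\le(1+1/\varepsilon)\sqrt\tau$. Choose a smooth compactly supported $\chi$ with $0\le\chi\le1$, equal to one on the ball of radius $R$, and with $|\nabla\chi|\le1/R$. Apply (3) to $\chi J$, using $\nabla^*(\chi J)=\chi H-\langle\nabla\chi,J\rangle$. This yields

$$\mathbb E\big[\chi^2(|J|^2+\tau)\big]\le\Big(\|h\|_\nu+\frac{\|J\|}R\Big)^2+\frac{2(1+1/\varepsilon)}R\,\|J\|\sqrt{\mathbb E[\chi^2\tau]}.$$

Thus $\mathbb E[\chi^2\tau]$ stays bounded as $R\to\infty$, and Fatou's lemma gives the second bound in (7). In particular, the components of $J$ lie in $\mathbb W$.

**Step 4: The Field Approaches the Cone.** Let $\zeta_\varepsilon=\varepsilon\psi$. Since $\langle\Pi p,p\rangle=|\Pi p|^2\ge0$, (7) implies

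$$\|\nabla\zeta_\varepsilon\|\le\|h\|_\nu,\qquad\|\Pi\nabla\zeta_\varepsilon\|\le\varepsilon\|h\|_\nu.$$

Pass to a sequence $\varepsilon\to0$ along which $\zeta_\varepsilon$ converges weakly in $\mathbb W$ to some $\zeta_0$. The functional $\zeta\mapsto\|\Pi\nabla\zeta\|^2$ is convex and continuous, hence weakly lower semicontinuous. So $\Pi\nabla\zeta_0=0$. By (6) and (5),

$$\|\nabla\zeta_\varepsilon\|^2\le\mathbb E\langle J,\nabla\zeta_\varepsilon\rangle=\mathbb E[H\zeta_\varepsilon]\longrightarrow\mathbb E[H\zeta_0]\le0.$$

Because $J-\nabla\zeta_\varepsilon\in K$, we conclude that

$$\big\|[-j_i]_+\big\|\le\sqrt2\,\|\nabla\zeta_\varepsilon\|\longrightarrow0. \tag{9}$$

**Step 5: From the Field to Edge Flows.** The cells $\{\sigma=S\}$ and $\{\sigma=S+i\}$ share a facet in the hyperplane $u_i=u_0$. Its unit normal towards the second cell is $n_i/\sqrt2$. In the coordinates other than $u_i$, its surface element is $\sqrt2$ times Lebesgue measure.

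The Gaussian flux of a smooth compactly supported field $V$ through this facet is therefore $F_{S,i}(V_0-V_i)$, where

$$F_{S,i}(g)=\mathbb E\big[\mathbf 1\{\sigma\setminus\{i\}=S\}\,\varphi(u_0)\,g|_{u_i=u_0}\big].$$

Applying the divergence theorem on each cell gives

$$\mathbb E[(f\circ\sigma)\,\nabla^*V]=\sum_{(S,i)}\big(f(S+i)-f(S)\big)F_{S,i}(V_0-V_i). \tag{10}$$

Now use the identity $\bar\Phi(a)g(a)=\int_a^\infty(g\varphi-g'\bar\Phi)$ in the variable $u_i$. It gives

$$F_{S,i}(g)=\mathbb E\Big[\mathbf 1\{\sigma=S\}\Big(\lambda(u_0)\,g-\frac{\lambda(u_0)}{\lambda(u_i)}\,\partial_ig\Big)\Big]. \tag{11}$$

Here $\lambda(u_0)\in L^2$, because $\lambda$ grows at most linearly. The ratio is at most one, because $u_i\ge u_0$ when $\sigma=S$. Hence (11) extends $F_{S,i}$ continuously to $\mathbb W$. The extension is nonnegative on nonnegative functions, and (10) holds for $V=J$.

By (9), $[-j_i]_+\to0$ in $L^2$. By (7), its derivative in $u_i$ is bounded in $L^2$, so this derivative converges weakly to zero. Formula (11) then gives $F_{S,i}([-j_i]_+)\to0$. Therefore

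$$\liminf_{\varepsilon\to0}F_{S,i}(j_i)\ge0\qquad\text{for every edge}. \tag{12}$$

**Step 6: Using the Balanced Majorant.** There are finitely many edges. By (10), (12) and the majorant property,

$$\langle h,f\rangle_\nu\le\sum_{(S,i)}\theta(S,i)F_{S,i}(j_i)+o(1).$$

Substitute (11) with $j_i=J_0-J_i$. The terms containing $\lambda(u_0)J_0$ cancel, because $\sum_{i\notin S}\theta(S,i)=0$. Write $\Theta^2=\sum_{i\notin\sigma}\theta(\sigma,i)^2$. By Cauchy–Schwarz and (7), the remaining terms are at most

$$\mathbb E\Big[\Theta\big(\lambda(u_0)|J|+\sqrt{2\tau}\big)\Big]\le\sqrt{\mathbb E\big[\Theta^2(\lambda(u_0)^2+2)\big]}\ \|h\|_\nu.$$

Finally, $\Phi(u_0)$ is uniform, so (1) gives $\mathbb E[\mathbf 1\{\sigma=S\}/\bar\Phi(u_0)]=w(S,i)$. By (4), the expectation under the square root is at most $2\|\theta\|_w^2$. Letting $\varepsilon\to0$ proves the lemma. $\square$

## B Proofs of the Corollaries

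*Proof of Corollary 1.* It suffices to argue for a fixed sample and then average. Let $\ell^*$ and $h$ be as in Appendix A. For $S\subseteq T$, monotonicity of $\ell^*$ gives $\ell(T)-\ell(S)\le h(T)-h(S)$. Hence

$$\mathbb E\big[[\ell(T)-\ell(S)]_+^2\big]\le2\,\mathbb E\big[[h(T)]_+^2\big]+2\,\mathbb E\big[[-h(S)]_+^2\big]\le2\Gamma\|h\|_\nu^2\le50\,\Gamma\Psi.$$

This is part 1. For Boolean $\ell$, we have $D,G\in\{0,1\}$ and so $\Psi\le2\delta$. This gives part 2.

For part 3, we use the threshold decomposition familiar from $L_1$ testing (Berman et al., 2014). Apply part 2 to the function $\mathbf 1\{\ell>v\}$, and bound its prevalence by a sum over steps:

$$\Pr\big(\ell(S)\le v<\ell(T)\big)\le100\,\Gamma\sum_{t<k}\Pr\big(\ell(S_t)\le v<\ell(S_{t+1})\big).$$

Integrating over $v\in\mathbb R$ proves part 3.

For the last claim, $\ell^*$ takes values in $[0,1]$, since clipping preserves monotonicity and cannot increase the distance. Using $\langle h,1\rangle_\nu=0$,

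$$\mathbb E_\nu|\ell-\ell^*|=\langle h,2\ell-1\rangle_\nu=2\|h\|_\nu^2\le100\delta.$$

For uniform $v\in[0,1]$, the monotone function $\mathbf 1\{\ell^*>v\}$ differs from $\ell$ on a set of expected measure $\mathbb E_\nu|\ell-\ell^*|$. Some $v$ therefore suffices. $\square$

*Proof of Corollary 2.* Replace concept $i$ by $a_i+b_i-1$ copies. For a set $A$ of copies, let $\rho(A)$ contain $i$ when $A$ includes at least $a_i$ copies of $i$. Give all copies independent uniform times. The $a_i$-th smallest time among the copies of $i$ has law $\mathrm{Beta}(a_i,b_i)$.

Thus $\rho$ maps the uniform path on copies to the prioritised path, with some states repeated. It maps the random set $A$ of copies with times below $U_0$ to a state with the stated law $\nu$. Repetitions change neither $D$ nor $G$.

Theorem 1 supplies a monotone $\tilde g$ within squared distance $25\Psi$ of $\ell\circ\rho$. Put $g(S)=\mathbb E[\tilde g(A)\mid\rho(A)=S]$. Jensen's inequality gives $\|\ell-g\|_\nu^2\le25\Psi$, so it remains to show that $g$ is monotone.

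Given $U_0=p$ and $\rho(A)=S$, the blocks of $A$ are independent, and each is uniform given its size. The size of block $i$ is binomial, conditioned to be at least $a_i$ for $i\in S$ and below $a_i$ otherwise. These laws increase stochastically with both $p$ and $S$. The density of $U_0$ given $\rho(A)=S$ is proportional to

$$\prod_{i\in S}\Pr(U_i<p)\prod_{i\notin S}\Pr(U_i\ge p),$$

so its law also increases with $S$, by monotone likelihood ratios. Hence $g$ is monotone. The proofs of parts 1 and 2 of Corollary 1 now apply unchanged. $\square$

## C Proof of Theorem 2

**Realising the Examples.** Let $y$ be uniform on $\{-1,1\}$, with $c_i=\mathbf 1\{y=1\}$, $\widehat c_i=1/2$ and residual $z=y$. After the concepts in $S$ are corrected, the linear head $\beta_0z+\sum_i\beta_i(2\widehat c_i-1)$ outputs $y\,m(S)$, where $m(S)=\beta_0+\sum_{i\in S}\beta_i$. When $m(S)\neq0$, its 0–1 loss is $\mathbf 1\{m(S)<0\}$. Its absolute loss is $|1-m(S)|$. Each set function below has one of these forms.

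**Part 1.** Write $\delta=b/k$ and set

$$\ell(S)=\mathbf 1\big\{|S\setminus\{1\}|<n+b\,\mathbf 1\{1\in S\}\big\}.$$

The loss rises exactly on the edges $(S,1)$ with $n\le|S|<n+b$. A path contains at most one of these, and does so with probability $b/k$. Hence $\mathbb E[D^2]=k\mathcal L_{\rm mono}=\delta$. On these edges,

$$\frac{w(S,1)}{\nu(S)}=\frac{k+1}{k-|S|}\le3,\qquad\frac{w(S,1)}{\nu(S\cup\{1\})}=\frac{k+1}{|S|+1}\le3.$$

Let $\alpha=\min\{1,(\Gamma-1)\delta/3\}$. With probability $\alpha$, the policy takes one of these edges, chosen with probability $w(S,1)/\delta$. Otherwise it draws $S=T\sim\nu$. Both marginals are at most $(1+3\alpha/\delta)\nu\le\Gamma\nu$, and the loss rises with probability $\alpha$.

**Part 2.** Fix a set $\mathcal B$ of $n$ concepts and put

$$\ell(S)=\frac23+\frac{|S\cap\mathcal B|-|S\setminus\mathcal B|}{k}.$$

Then $\ell\in[0,1]$ and $G=1/3$. For $s<t$, the variable $X=k(\ell(S_t)-\ell(S_s))$ is a sum sampled without replacement from $n$ values $+1$ and $2n$ values $-1$. The expectation of a continuous convex function of such a sum is at most its value for sampling with replacement (Hoeffding, 1963, Theorem 4). So

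$$\mathbb E[2^X]\le\big(\tfrac13\cdot2+\tfrac23\cdot\tfrac12\big)^{t-s}=1.$$

Markov's inequality and a union bound over at most $k^2$ pairs give $\Pr(kD>4\log_2k)\le k^{-2}$. Since $D\le1$,

$$\mathbb E[D^2]\le\frac{16\log_2^2k+1}{k^2}\le\Big(\frac{5\log_2k}k\Big)^2.$$

For the policy, use $u$ and $\sigma$ from Appendix A.2. Put

$$v=n^{-1/2}\sum_{i\in\mathcal B}e_i,\qquad Z=\langle u,v\rangle,\qquad u^\pm=u+(\pm|Z|-Z)v.$$

Take $S=\sigma(u^+)$ and $T=\sigma(u^-)$. Each of $u^\pm$ is a standard Gaussian conditioned on a half-space of probability $1/2$, so the policy is 2-covered. Also $S\subseteq T$ and $T\setminus S\subseteq\mathcal B$.

For $i\in\mathcal B$, the variable $W=u_i-Z/\sqrt n-u_0$ is independent of $Z$ and has law $N(0,2-1/n)$. Almost surely, $i\in T\setminus S$ exactly when $|W|<|Z|/\sqrt n$. A ratio of independent standard Gaussians is Cauchy, so

$$\mathbb E[\ell(T)-\ell(S)]=\frac nk\cdot\frac2\pi\arctan\frac1{\sqrt{2n-1}}=\frac2{3\pi}\arcsin\frac1{\sqrt{2n}}\ge\frac{\sqrt{2/3}}{\pi\sqrt k}\ge\frac1{4\sqrt k}.$$

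**Part 3.** Put $\ell(S)=\mathbf 1\{|S\cap\mathcal B|-|S\setminus\mathcal B|\ge n\}$, which equals one only at $S=\mathcal B$. A path visits this state with probability $1/\binom kn$. The policy from $\varnothing$ to $\mathcal B$ always raises the loss from zero to one.

**Other Samplers.** Relabel the concepts by a uniformly random permutation. Any fixed order then becomes uniform relative to the model. So, for any distribution on orders, the average of $\mathbb E[D^2]$ over relabellings equals its value under uniform sampling, and some relabelling does not exceed this average. The measure $\nu$ is invariant under relabelling, so each policy keeps its coverage and its harm. $\square$
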